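# A Sharp Regularization Threshold for A Priori Estimates of Two-layer Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** E, Ma and Wu proved a priori estimates of the population risk for two-layer ReLU networks with path-norm regularization. They noted that their condition on the regularization parameter $\lambda$ might not be optimal. We determine the optimal condition, including its leading constant. Let $n$ be the sample size and $\tau$ the standard deviation of the Gaussian noise. Suppose the dimension satisfies $\sqrt{\ln n\ln\ln n}\ll\ln d$ and $d\le\sqrt n$. Then the critical value is $\lambda_*=\tau\sqrt{\ln d/(2n)}$. At any fixed factor above it, the rate $\sqrt{\ln d/n}$ holds for every input distribution. At any fixed factor below it, the risk can stay bounded away from zero, even for a constant target. When $d$ is a larger power of $n$, we find the worst-case risk exponent as a function of $\lambda$. We also show that no estimator improves on the rate $\sqrt{\ln d/n}$ in these dimensions, which can be smaller than every power of $n$.

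## 1 Introduction

An error estimate for a numerical method usually comes with a condition on a parameter. Sometimes this condition is a by-product of the proof. Sometimes, like the CFL condition for difference schemes, it marks the point where the method breaks down.

We ask which is the case for the a priori estimates of E, Ma and Wu [11]. They consider two-layer networks of width $m$ with inputs in $[-1,1]^d$, trained on $n$ samples with a penalty of $\lambda$ times the path norm. Up to logarithmic factors, their estimate is

$$
\text{population risk}\ \lesssim\ \frac{\gamma^2(f^*)}{m}+\Big(\lambda+\frac1{\sqrt n}\Big)\max\{1,\gamma(f^*)\},
$$

where $\gamma(f^*)$ is the Barron norm of the target. It holds for every input distribution, provided that $\lambda\ge\lambda_n=4\sqrt{2\ln(2d)/n}$. With noise, the penalty is multiplied by a further factor of order $\ln n$. Their experiments use $0.1\lambda_n$, and a footnote observes that the condition may not be optimal.

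There is a good reason to expect a large improvement when $d\ll n$. The quantity $\sqrt{\ln d/n}$ enters the proof as the complexity of *linear* functions, and for $d\ll n$ linear functions need no regularization. We show that this expectation is wrong. Define

$$
\Lambda(k)=\frac{\tau}{\sqrt{2n}}\Big(\sqrt{\ln d}+\sqrt{\ln_+(d/k)}\Big),\qquad \ln_+=\max\{\ln,0\}. \tag{1.1}
$$

Our contributions are the following.

- We prove that $\Lambda(k)$ is the amount of regularization needed to keep the error from fitting the noise below about $k/n$. For $\lambda\ge(1+\epsilon)\Lambda(k)$, an a priori estimate holds with the additional term $k\ln d/n$. For $\lambda\le(1-\epsilon)\Lambda(k)$, we construct inputs on which every minimizer has risk at least $ck/n$. Taking $k=n$ gives an example in which the regularized model is inconsistent.
- We prove a lower bound of order $\sqrt{\ln d/n}$ for all estimators.

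Both lower bounds hold down to $d=\exp(C\sqrt{\ln n\ln\ln n})$. The examples rest on one observation. The difference of two nearby neurons is a linear function multiplied by a gate, and $n^{o(1)}$ coordinates can carry $n$ gates that are nearly pairwise independent. Each gate gives the network a fresh copy of the linear model with which to fit the noise.

## 2 Related work

### 2.1 Risk bounds for two-layer networks

In fixed dimension, the minimax rate on the Barron ball is $n^{-(d+3)/(2d+3)}$ up to logarithms [15, 20]; see [14] for recent extensions. The constants depend on $d$, so these results do not decide whether a dimension-free estimate is sharp. They do show that a lower bound of order $n^{-1/2}$ requires $d$ to grow.

For $d\ge n^{1/2+c}$, linear functions already force the rate $\sqrt{\ln d/n}$ [16]. For smaller $d$, the closest result we know is that of Klusowski and Barron [12, Corollary 1]. For the unit Barron ball one takes $v_0\asymp\ln n/\ln d$ and $v_1\asymp v_0^{-2}$ in their notation, which gives the fourth row of Table 1. That bound has the right order when $d$ is a power of $n$. At the lower end of our range it is too small by a factor $(\ln n/\ln\ln n)^{3/4}$.

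| | applies to | risk |
|---|---|---|
| [11], noisy case | $\lambda\asymp\lambda_n\ln n$ | $\lesssim(\ln n)^{5/2}/\sqrt n$ |
| Theorem 4.1 | $\lambda=(1+\epsilon)\lambda_*$ | $\lesssim\sqrt{\ln d/n}$ |
| Theorem 4.2 | $\lambda\le(1-\epsilon)\lambda_*$ | $\gtrsim1$ |
| [12] | all estimators | $\gtrsim(\ln d/\ln n)^{3/2}\sqrt{\ln d/n}$ |
| Theorem 4.3 | all estimators | $\gtrsim\sqrt{\ln d/n}$ |

*Table 1. Worst-case risk on the unit Barron ball for $m\ge n$ and $\exp(C_\epsilon\sqrt{\ln n\ln\ln n})\le d\le\sqrt n$. Constants may depend on $\epsilon$ and $\tau$.*

### 2.2 Thresholds and constructions

For the Lasso, the role of the level $\tau\sqrt{2\ln(d/k)/n}$ is well understood [10, 5], and Bellec [3] proved lower bounds for penalties below it. Our upper bound uses ideas from this literature. Lemma 5.1 is a version of the localized width bound of [4] with a sharp leading constant. Its proof combines Šidák's inequality with concentration, as is done in discrepancy theory [17].

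Differences of nearby neurons were used for memorization by Bubeck, Eldan, Lee and Mikulincer [6], who also obtained nearly optimal weight bounds for well-dispersed data. Our question needs the weight to within a factor $1+\epsilon$.

Our gates come from the approximation of parity by polynomials of square-root degree [2]. Daniely [8] used this device for hardness of learning halfspaces, and Alman and Williams [1] used it for non-rigidity of Hadamard matrices. The two square roots in (1.1) arise as in Derrida's two-level random energy model [9].

## 3 Preliminaries

Let $X=\{1\}\times[-1,1]^{d-1}$ with $d\ge3$. The first coordinate provides the bias. With $\sigma(t)=\max\{t,0\}$, a network and its path norm are

$$
f(x;\theta)=\sum_{j=1}^m a_j\sigma(w_j\cdot x),\qquad \|\theta\|_{\mathcal P}=\sum_{j=1}^m|a_j|\,\|w_j\|_1 .
$$

We also write $\|h\|_{\mathcal P}$ for the path norm of a given network $h$.

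The Barron norm $\gamma(f)$ is the least total variation of a signed measure $\pi$ on $\{\|w\|_1=1\}$ such that $f=\int\sigma(w\cdot x)\,d\pi(w)$ on $X$. It is at most the norm $\gamma_2$ used in [11].

The data are i.i.d. pairs with $x_i\sim\rho$ and $y_i=f^*(x_i)+\xi_i$. Here $\rho$ is a distribution on $X$ and $0\le f^*\le1$. The noise $\xi_i\sim N(0,\tau^2)$ is independent of the inputs, and $\tau\in(0,1]$ is fixed.

Following [11], outputs are truncated by $Tf=\max\{\min\{f,1\},0\}$. Put

$$
e_\theta=Tf(\cdot;\theta)-f^*,\qquad R(\theta)=\mathbb E_{x\sim\rho}\,e_\theta(x)^2 .
$$

**Definition 3.1.** A regularized estimator $\hat\theta$ is any minimizer, over networks of width $m$, of

$$
J_\lambda(\theta)=\frac1{2n}\sum_{i=1}^n\big(Tf(x_i;\theta)-y_i\big)^2+\lambda\|\theta\|_{\mathcal P}.
$$

In the noisy case, [11] also caps the loss at a level of order $\ln^2n$. With probability tending to one this cap is inactive for all $\theta$, so we omit it.

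We write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the inner product and norm of the empirical measure. The Euclidean norm is $\|\cdot\|$, and $\circ$ is the entrywise product. From now on $\lesssim$ hides a universal constant.

### 3.1 Standard tools

Let $G$ be a standard Gaussian vector. We use the following facts [13, 18].

- **(G1) Concentration.** If $F$ is 1-Lipschitz, then $\operatorname{Var}F(G)\le1$ and $\mathbb P\{\pm(F(G)-\mathbb EF(G))\ge t\}\le e^{-t^2/2}$.
- **(G2) Isoperimetry.** If $\mathbb P\{G\in A\}\ge1/2$, then $\mathbb P\{\operatorname{dist}(G,A)>t\}\le e^{-t^2/2}$.
- **(G3) Sudakov–Fernique.** If $\phi$ is a 1-Lipschitz map, then $\mathbb E\sup_{v\in V}\langle G,\phi(v)\rangle\le\mathbb E\sup_{v\in V}\langle G,v\rangle$.
- **(G4) Šidák.** $\mathbb P\{|\langle G,v_j\rangle|\le t\text{ for all }j\}\ge\prod_j\mathbb P\{|\langle G,v_j\rangle|\le t\}$.

We also use Maurey's lemma. In a Hilbert space, a mixture of vectors of norm at most one lies within $k^{-1/2}$ of an average of $k$ of them, with repetitions allowed.

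Finally, we apply the a posteriori bound of [11, Section 5.1] to the loss $(Tf-f^*)^2$. It says that with probability at least $1-\delta$, all networks satisfy

$$
R(\theta)\le\|e_\theta\|_n^2+8\sqrt{\frac{2\ln(2d)}n}\,(\|\theta\|_{\mathcal P}+1)+\sqrt{\frac{2\ln\big(4(\|\theta\|_{\mathcal P}+1)^2/\delta\big)}n}. \tag{3.1}
$$

## 4 Main results

**Theorem 4.1 (Above the threshold).** Let $\epsilon,\delta\in(0,1)$ and $d\ge d_0(\epsilon)$. Let $1\le k\le d$ be an integer, and assume $\lambda\ge(1+\epsilon)\Lambda(k)$. For every $\rho$, $f^*$ and $m$, with probability at least $1-\delta$, every regularized estimator satisfies

$$
R(\hat\theta)\lesssim\frac1{\epsilon\tau}\left(\frac{\gamma^2(f^*)}m+\lambda\big(1+\gamma(f^*)\big)+\frac{k\ln d}n+\sqrt{\frac{\ln(2/\delta)}n}\right). \tag{4.1}
$$

For $\lambda$ a large multiple of $\sqrt{\ln d/n}$, standard arguments give a bound of this form. The content of the theorem is the constant in its hypothesis. This constant cannot be lowered in the range

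$$
C_\epsilon\sqrt{\ln n\,\ln\ln n}\ \le\ \ln d\ \le\ n^{1/7}, \tag{4.2}
$$

where $C_\epsilon$ depends only on $\epsilon$.

**Theorem 4.2 (Below the threshold).** Let $\epsilon,\delta\in(0,1)$. There are $c>0$ and $n_0$, depending only on $\epsilon,\delta,\tau$, such that the following holds. Let $n\ge n_0$, assume (4.2), and let $\sqrt n\le k\le n$. Then there is a distribution $\rho$ such that, for the target $f^*\equiv1/2$, with probability at least $1-\delta$,

$$
R(\hat\theta)\ge c\,\frac kn .
$$

This holds simultaneously for all $0\le\lambda\le(1-\epsilon)\Lambda(k)$, all widths $m\ge k$ and all minimizers $\hat\theta$.

### 4.1 A lower bound for all estimators

**Theorem 4.3.** Assume (4.2) with $\epsilon=1/2$, and let $n\ge n_0(\tau)$. There is a distribution $\rho$ such that every estimator $\hat f$, even one that knows $\rho$, satisfies

$$
\sup_{\gamma(f^*)\le1,\ 0\le f^*\le1}\mathbb E\|\hat f-f^*\|^2_{L^2(\rho)}\gtrsim\tau\sqrt{\frac{\ln d}n}.
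$$

### 4.2 The risk as a function of the regularization parameter

Fix a width $m\ge n$ and any measurable choice of minimizer. Let $\mathcal R_n(\lambda)$ be the supremum of $\mathbb ER(\hat\theta)$ over all $\rho$ and all targets with $\gamma(f^*)\le1$. Recall that $\lambda_*=\tau\sqrt{\ln d/(2n)}$.

**Corollary 4.4.** Suppose that $\ln d/\sqrt{\ln n\ln\ln n}\to\infty$ and $\ln d/\ln n\to\alpha\in[0,\infty)$. Fix $t\ge0$.

1. If $t<1$, then $\liminf_n\mathcal R_n(t\lambda_*)>0$.
2. If $t>1$, then $\mathcal R_n(t\lambda_*)=n^{-\beta+o(1)}$, where
$$
\beta=\min\Big\{\tfrac12,\ \max\{0,\,1-\alpha t(2-t)\}\Big\}.
$$
If in addition $\alpha t(2-t)<1/2$, then $\mathcal R_n(t\lambda_*)$ is of exact order $\sqrt{\ln d/n}$.

*Proof.* Part 1 is Theorem 4.2 with $k=n$, because $\Lambda(n)\ge\lambda_*$.

For part 2, note that (4.1) can be integrated over $\delta$, that $R\le1$, and that Theorem 4.3 gives a lower bound of order $\sqrt{\ln d/n}$. If $t>2$, apply Theorem 4.1 with $k=1$.

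If $1<t\le2$, the equation $\Lambda(k)=t\lambda_*$ has the solution $k=d^{t(2-t)}$. For small fixed $\eta>0$, Theorem 4.1 applies with $k=\lceil d^{t(2-t)+\eta}\rceil$. When $\alpha t(2-t)>1/2$, Theorem 4.2 applies with $k=\min\{n,d^{t(2-t)-\eta}\}$. Letting $\eta\to0$ gives $\beta$. When $\alpha t(2-t)<1/2$, a small fixed $\eta$ makes the term $k\ln d/n$ negligible. ∎

For $d\le\sqrt n$, the worst-case risk therefore jumps from order $\sqrt{\ln d/n}$ to order one at $\lambda_*\sim\tau\lambda_n/8$. Asymptotically, the choice $0.1\lambda_n$ is safe when $\tau<0.8$ and can fail completely when $\tau>0.8$.

### 4.3 Comparison with the linear model

The threshold $\Lambda(k)$ is the average of the Lasso level $\tau\sqrt{2\ln_+(d/k)/n}$ and the level $\tau\sqrt{2\ln d/n}$. This reflects the identity $\sigma(t)=\frac12t+\frac12|t|$. The contribution of the linear half decreases as more error is tolerated, and it vanishes at $k=d$. The contribution of the nonlinear half does not decrease at all, even for $k=n\gg d$.

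## 5 Proofs

Write $\omega(k)=\big(\sqrt{\ln d}+\sqrt{\ln_+(d/k)}\big)/\sqrt2$, so that $\Lambda(k)=\tau\omega(k)/\sqrt n$.

### 5.1 Bounding the noise term

Condition on the inputs. Let $\mathbf X$ be the matrix with rows $x_i/\sqrt n$, so its columns have norm at most one. Let $G=\xi/\tau$. The following lemma is proved in Appendix A.

**Lemma 5.1.** For every integer $1\le k\le d$, the unit $\ell_1$ ball of $\mathbb R^d$ is a union of at most $(2d+1)^k$ sets $V$, each satisfying

$$
\mathbb E\sup_{v\in V}\langle G,\mathbf Xv\rangle\le\sqrt{2\ln(d/k)}+3 .
$$

**Proposition 5.2.** With probability at least $1-\delta$, all networks satisfy

$$
\langle\xi,e_\theta\rangle_n\le\frac14\|e_\theta\|_n^2+\frac{\tau(\omega(k)+6)}{\sqrt n}(\|\theta\|_{\mathcal P}+1)+\frac{2\tau^2}n\Big(k\ln(2d+1)+\ln\frac1\delta\Big).
$$

*Proof.* Let $\Psi$ be the convex hull of the functions $\pm|w\cdot x|$ with $\|w\|_1\le1$. For an integer $q\ge1$ and a set $V$ from Lemma 5.1, put

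$$
\mathcal F_{q,V}=\Big\{\tfrac q2\,(v\cdot x+\psi):\ v\in V,\ \psi\in\Psi\Big\}.
$$

Since $\sigma(t)=(t+|t|)/2$, every network of path norm at most $q$ belongs to some $\mathcal F_{q,V}$.

Consider the two variables $\sup_{\|w\|_1\le1}\langle\pm G,|\mathbf Xw|\rangle$. They have the same mean, which by (G3) is at most $\mathbb E\|\mathbf X^TG\|_\infty\le\sqrt{2\ln(2d)}$. Their variances are at most one. Hence their maximum has mean at most $\sqrt{2\ln(2d)}+1$.

Let $\mathbf e_f$ be the vector with entries $(Tf(x_i)-f^*(x_i))/\sqrt n$. Applying (G3) to the truncation and using Lemma 5.1, we get

$$
\mathbb E\sup_{f\in\mathcal F_{q,V}}\langle G,\mathbf e_f\rangle\le\frac q2\Big(\sqrt{2\ln(d/k)}+\sqrt{2\ln(2d)}+4\Big)\le q(\omega(k)+3).
$$

Since $\|\mathbf e_f\|\le1$, the median of this supremum is at most $q(\omega(k)+4)$. By (G2), with probability at least $1-e^{-t^2/2}$,

$$
\langle G,\mathbf e_f\rangle\le q(\omega(k)+4)+t\|\mathbf e_f\|\qquad\text{for all }f\in\mathcal F_{q,V}.
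$$

Choose $t^2/2=k\ln(2d+1)+q+\ln(1/\delta)$, and take a union bound over $q$ and $V$. For a given network use $q=\lfloor\|\theta\|_{\mathcal P}\rfloor+1$, and multiply by $\tau/\sqrt n$. The claim follows from

$$
\frac{\tau t}{\sqrt n}\|\mathbf e_f\|\le\frac14\|\mathbf e_f\|^2+\frac{\tau^2t^2}n,\qquad\frac{2\tau^2q}n\le\frac{2\tau q}{\sqrt n}.\qquad∎
$$

### 5.2 Proof of Theorem 4.1

Write $\gamma=\gamma(f^*)$, and let $B$ be the bracket in (4.1). We may assume $\ln(2/\delta)\le n$, since $R\le1$.

By Maurey's lemma, there is a network $\tilde\theta$ of width $m$ with $\|\tilde\theta\|_{\mathcal P}\le\gamma$ and $\|e_{\tilde\theta}\|_n^2\le\gamma^2/m$. It does not depend on the noise. So with probability at least $1-\delta/3$,

$$
-\langle\xi,e_{\tilde\theta}\rangle_n\le\tau\sqrt{2\ln(3/\delta)/n}.
$$

The inequality $J_\lambda(\hat\theta)\le J_\lambda(\tilde\theta)$ gives

$$
\tfrac12\|e_{\hat\theta}\|_n^2+\lambda\|\hat\theta\|_{\mathcal P}\le\langle\xi,e_{\hat\theta}\rangle_n-\langle\xi,e_{\tilde\theta}\rangle_n+\frac{\gamma^2}{2m}+\lambda\gamma .
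$$

For $d\ge d_0(\epsilon)$ we have $\omega(k)+6\le(1+\epsilon/2)\omega(k)$, and hence $\tau(\omega(k)+6)/\sqrt n\le(1-\epsilon/4)\lambda$. Proposition 5.2, with $\delta/3$ in place of $\delta$, now yields

$$
\|e_{\hat\theta}\|_n^2+\epsilon\lambda\|\hat\theta\|_{\mathcal P}\lesssim B .
$$

Insert this in (3.1), again with $\delta/3$. Using $\sqrt{\ln d/n}\le\sqrt2\lambda/\tau$ and $\sqrt{\ln(1+u)}\le1+u$, we obtain (4.1). ∎

### 5.3 Constructing the inputs

Given points $x_1,\dots,x_M$ and a network $h$, write $\mathbf h=(h(x_i))_{i\le M}$. Both lower bounds follow from the next proposition.

**Proposition 5.3.** For every $\epsilon\in(0,1)$ there are $C_\epsilon$, $M_0$ and $c_0\in(0,1/2]$ such that the following holds. Let $M\ge M_0$ and

$$
C_\epsilon\sqrt{\ln M\ln\ln M}\le\ln d\le M^{1/3}.
$$

Then there are points $x_1,\dots,x_M\in X$ with this property. With probability at least $1-e^{-c_0M}$ over $G\sim N(0,I_M)$, some network $h$ satisfies

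$$
\|\mathbf h\|\le1,\qquad\langle G,\mathbf h\rangle\ge(1-\epsilon)\,\omega(M)\sqrt M\,\|h\|_{\mathcal P}+c_0\sqrt M. \tag{5.1}
$$

Each point has two blocks of coordinates. The first block carries $M$ gates, and the second consists of random signs. For each gate, we select sign coordinates that correlate with $G$ on the points where the gate is open. We average many of them, so that the resulting linear function is too small to disturb the gate. Averaging over the gates then keeps the correlation with $G$ and reduces the Euclidean norm.

The gates are provided by the following lemma, proved in Appendix B.

**Lemma 5.4.** Let $L\ge2$ be an integer, let $p\in\{1/L,\dots,(L-1)/L\}$, and let $M\ge M_0(L)$. There is an integer $W\le\exp\big(C(L)\sqrt{\ln M\ln\ln M}\big)$, a finitely supported random variable $z$, and a feature vector $\Phi(z)\in[-1,1]^W$ with first coordinate $1$. There are also functions $\chi_a(z)\in\{0,1\}$ and vectors $u_a\in\mathbb R^W$, for $1\le a\le M$, such that:

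1. the $\chi_a(z)$ are pairwise independent Bernoulli variables with mean $p$;
2. $\|u_a\|_1\le W$, and $|u_a\cdot\Phi(z)|\ge1$ for all $z$;
3. the gate $\Gamma_a(z)=\mathbf 1\{u_a\cdot\Phi(z)>0\}$ satisfies $\mathbb P\{\Gamma_a(z)\ne\chi_a(z)\}\le L^{-2}$.

*Proof of Proposition 5.3.* Let $L$ be a large even integer, to be chosen in terms of $\epsilon$, and put $\kappa=1/L$. Asymptotic notation refers to $M\to\infty$ with $L$ fixed. It is uniform in $d$ and in the vector $g$ introduced below. The letter $C$ denotes universal constants.

**Step 1: parameters.** Define $b_1\ge0$ and $b_2>0$ by

$$
b_1^2=2\max\{0,\ \ln(d/M)-4\kappa\ln d\},\qquad b_1^2+b_2^2=2(1-3\kappa)\ln d .
$$

The maximum of $pb_1+\sqrt{p(1-p)}\,b_2$ over $p\in[0,1]$ equals $\frac12\big(b_1+\sqrt{b_1^2+b_2^2}\big)$. It is attained in $[1/2,1)$, and at $1/2$ if $b_1=0$. Round the maximizer down to a multiple $p$ of $1/L$. Then $1/2\le p\le1-\kappa$, and

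$$
pb_1+\sqrt{p(1-p)}\,b_2\ge\omega(M)-C\sqrt{\kappa\ln d}. \tag{5.2}
$$

Apply Lemma 5.4 with this $p$, and put $\vartheta=\kappa/W$ and $\zeta=\kappa\sqrt{\ln d}/4$.

Let $Y$ be a matrix of independent random signs with $M$ rows. Its columns $Y_j$ form $s=\lfloor d^\kappa/4\rfloor$ groups, each of $\lceil d^{1-\kappa}\rceil$ columns. There are at most $d/2$ columns in all. Attach to each column an independent variable $U_j$, uniform on $[0,1]$.

**Step 2: selecting columns.** Fix a unit vector $g\in\mathbb R^M$ with $\|g\|_\infty\le M^{-1/3}$. Let $\chi\in\{0,1\}^M$ have independent Bernoulli($p$) entries, independent of $(Y,U)$. Put

$$
\tilde\chi=\frac{\chi-p}{\sqrt{p(1-p)}},\qquad\text{so that }|\tilde\chi_i|\le\sqrt L .
$$

Call $\chi$ *typical* if both $|\sum_ig_i^2\tilde\chi_i|$ and $|\sum_ig_i^2\tilde\chi_i^2-1|$ are at most $M^{-1/4}$. Since $\sum_i g_i^4\le M^{-2/3}$, Chebyshev's inequality shows that $\chi$ is typical with probability $1-o(1)$.

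For typical $\chi$, set $t_i=g_i(b_1+b_2\tilde\chi_i)$. Because $\ln d\le M^{1/3}$, we have $\|t\|_\infty=O(M^{-1/6})$ and

$$
\|t\|^2=(2-6\kappa+o(1))\ln d,\qquad\langle g,t\rangle=b_1+o(1),\qquad\langle g\circ\tilde\chi,t\rangle=b_2+o(1).
$$

Let $P_t$ be the product measure on $\{\pm1\}^M$ with mean $t$. Its density with respect to the uniform measure is $D_t(y)=\prod_i(1+t_iy_i)$. Define

$$
\Omega_\chi=\big\{y:\ D_t(y)\le d^{1-2\kappa},\ \ \langle g,y\rangle\ge b_1-\zeta,\ \ \langle g\circ\tilde\chi,y\rangle\ge b_2-\zeta\big\}.
$$

Under $P_t$, the variable $\ln D_t$ is a sum of independent terms with ranges of length at most $3|t_i|$. Its mean is

$$
\sum_i\big(t_i^2/2+O(t_i^4)\big)=(1-3\kappa+o(1))\ln d .
$$

Hoeffding's inequality, applied to each of the three conditions, gives $P_t(\Omega_\chi)\ge1-d^{-c_1}$ for some $c_1=c_1(L)\in(0,\kappa]$. We choose $C_\epsilon$ so large that $W\le d^{c_1/4}$.

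Accept column $j$ if $Y_j\in\Omega_\chi$ and $U_j\le D_t(Y_j)/d^{1-2\kappa}$. Given $\chi$, each column is accepted with probability $P_t(\Omega_\chi)d^{2\kappa-1}$, and an accepted column has law $P_t(\cdot\mid\Omega_\chi)$.

Let $v^{(l)}$ be the first accepted column in group $l$, or zero if there is none. The latter has probability at most $\exp(-d^\kappa/2)$. Given $\chi$, the vectors $v^{(l)}$ are independent, and

$$
\big|\mathbb E[v_i^{(l)}\mid\chi]\big|\le|t_i|+2d^{-c_1}\le\vartheta/2 .
$$

The last inequality uses $W=M^{o(1)}$ and $W\le d^{c_1/4}$. By Hoeffding's inequality, the average $v=s^{-1}\sum_lv^{(l)}$ satisfies

$$
\mathbb P\{\|v\|_\infty>\vartheta\mid\chi\}\le2Me^{-s\vartheta^2/8}=o(1).
$$

If $\|v\|_\infty>\vartheta$, or if $\chi$ is not typical, set all $v^{(l)}$ to zero.

For fixed $(Y,U)$ we have now defined a function of $\chi$ of the form

$$
v(\chi)=Yw(\chi),\qquad\|w(\chi)\|_1\le1,\qquad\|v(\chi)\|_\infty\le\vartheta. \tag{5.3}
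$$

**Step 3: moments of the selection.** Define

$$
\mu=\mathbb E_\chi v(\chi),\qquad\nu=\mathbb E_\chi[\tilde\chi\circ v(\chi)].
$$

These vectors depend on $(Y,U)$. Each $v^{(l)}$ is either zero or in $\Omega_\chi$, and it is nonzero with probability $1-o(1)$. Therefore

$$
\mathbb E\langle g,\mu\rangle\ge b_1-2\zeta,\qquad\mathbb E\langle g,\nu\rangle\ge b_2-2\zeta. \tag{5.4}
$$

We claim that we can also arrange

$$
\|\nu\|^2\le L\ln d,\qquad\mathbb E\|\mu\|^2\le C\ln d. \tag{5.5}
$$

As $\chi$ varies, $v^{(l)}$ takes at most $d$ values $y\in[-1,1]^M$. For a unit vector $\phi$, each variable $\langle\tilde\chi,\phi\circ y\rangle$ is sub-Gaussian with variance proxy $1/(4p(1-p))\le L/2$. The expected maximum over $y$ is thus at most $\sqrt{L\ln d}$. Averaging over $l$ gives $\langle\phi,\nu\rangle\le\sqrt{L\ln d}$, which is the first bound. For the second bound there are two cases.

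*Case $b_1=0$.* Here $p=1/2$. Replace $w(\chi)$ by $\frac12(w(\chi)-w(\mathbf 1-\chi))$. This makes $\mu=0$, leaves $\nu$ unchanged, and preserves (5.3) and (5.4).

*Case $b_1>0$.* Here $M\le d$ and $b_2^2/2=\ln M+\kappa\ln d$. It follows that $(b_2-\zeta)^2/2\ge\ln M+\frac\kappa2\ln d$. For fixed $(Y,U)$, Bernstein's inequality bounds the probability that column $j$ is used by

$$
\mathbb P_\chi\{\langle g\circ Y_j,\tilde\chi\rangle\ge b_2-\zeta\}\le\exp\big(-(1-o(1))(b_2-\zeta)^2/2\big)\le\frac1M .
$$

Thus $\mu=\sum_j\pi_jY_j$ with $0\le\pi_j\le1/M$ and $\sum_j\pi_j\le1$. So $\mu$ is a convex combination of the vectors $M^{-1}\sum_{j\in S}Y_j$ with $|S|\le M$. Let $\mathcal N$ be a $1/2$-net of the unit sphere with at most $5^M$ elements. Then

$$
\|\mu\|\le2\max_{|S|\le M,\ \phi\in\mathcal N}\Big\langle\phi,\frac1M\sum_{j\in S}Y_j\Big\rangle .
$$

This is a maximum of at most $(5d)^M$ sub-Gaussian variables with variance proxy $1/M$. Its second moment is at most $C\ln d$, which proves (5.5).

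**Step 4: the network.** Let $z_1,\dots,z_M$ be independent copies of $z$, independent of $(Y,U)$. Form $x_i\in X$ from the blocks $x_i'=\Phi(z_i)$ and $x_i''=(Y_{ij})_j$, padded with zeros. These points do not depend on $g$. Put $\boldsymbol\chi_a=(\chi_a(z_i))_{i\le M}$ and

$$
h(x)=\frac1M\sum_{a=1}^M\Big[\sigma\big(\vartheta u_a\cdot x'+w(\boldsymbol\chi_a)\cdot x''\big)-\sigma\big(\vartheta u_a\cdot x'\big)\Big].
$$

Its path norm is at most $1+2\vartheta W=1+2\kappa$. Since $|\vartheta u_a\cdot x_i'|\ge\vartheta\ge\|v(\boldsymbol\chi_a)\|_\infty$, we have exactly

$$
h(x_i)=\frac1M\sum_{a=1}^M\Gamma_a(z_i)\,v_i(\boldsymbol\chi_a).
$$

Condition on $(Y,U,z_i)$. By Lemma 5.4(1), the summands are pairwise independent. So $h(x_i)$ has conditional variance at most $1/M$. The functions $1$ and $\tilde\chi_i$ form an orthonormal basis for functions of $\chi_i$, so $\mathbb E_\chi[v_i(\chi)\mid\chi_i]=\mu_i+\nu_i\tilde\chi_i$. Hence

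$$
\mathbb E[h(x_i)\mid Y,U,z_i]=\frac1M\sum_a\Gamma_a(z_i)\big(\mu_i+\nu_i\tilde\chi_a(z_i)\big). \tag{5.6}
$$

Together with (5.5), this gives

$$
\mathbb E\|\mathbf h\|^2\le1+2\mathbb E\|\mu\|^2+2L\,\mathbb E\|\nu\|^2\le CL^2\ln d. \tag{5.7}
$$

Averaging (5.6) over $z_i$ gives $p'\mu_i+p''\nu_i$, with constants $p',p''$ that do not depend on $i$. By Lemma 5.4(3),

$$
|p'-p|\le L^{-2},\qquad\big|p''-\sqrt{p(1-p)}\big|\le L^{-3/2}.
$$

In particular, both constants are nonnegative. From (5.2), (5.4) and $\omega(M)^2\ge\frac12\ln d$, we conclude that

$$
\mathbb E\langle g,\mathbf h\rangle\ge(1-C\sqrt\kappa)\,\omega(M). \tag{5.8}
$$

**Step 5: fixing the points.** For given points, define

$$
F(G)=\sup_{h:\ \|\mathbf h\|\le1}\Big\{\langle G,\mathbf h\rangle-(1-\epsilon)\omega(M)\sqrt M\,\|h\|_{\mathcal P}\Big\}\ \ge0 .
$$

With probability at least $1/2$, we have $\|G\|\ge(1-\kappa)\sqrt M$ and $g=G/\|G\|$ satisfies $\|g\|_\infty\le M^{-1/3}$. Fix such a $G$, and take the network $h$ of Step 4. By homogeneity and (5.8), averaging over the points and $U$ gives

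$$
\mathbb E\big[F(G)\|\mathbf h\|\big]\ge\big[(1-\kappa)(1-C\sqrt\kappa)-(1-\epsilon)(1+2\kappa)\big]\,\omega(M)\sqrt M .
$$

Choose $L$ so that the bracket is at least $\epsilon/2$. By Cauchy–Schwarz and (5.7), $\mathbb EF(G)^2\ge c_2M$ for some $c_2=c_2(\epsilon)>0$.

By Fubini's theorem, some fixed choice of points has $\mathbb E_GF(G)^2\ge c_2M/2$. The function $F$ is 1-Lipschitz. By (G1), $F(G)>c_0\sqrt M$ with probability at least $1-e^{-c_0M}$, for a small enough $c_0$. ∎

### 5.4 Proof of Theorem 4.2

Let $M=\lfloor\eta k\rfloor$, where $\eta\in(0,1/2]$ is a constant chosen below. For large $n$, (4.2) implies the hypotheses of Proposition 5.3. Let $\rho$ be the law of $x_I$, where $x_1,\dots,x_M$ are the points of that proposition and $I$ is uniform on $\{1,\dots,M\}$.

Let $n_i$ be the number of samples with index $i$, and put $q_i=n_iM/n$. The noise summed over these samples can be written as $\tau\sqrt{n_i}\,G_i$, where $G\sim N(0,I_M)$ is independent of the counts. With probability $1-o(1)$, there is a network $h$ satisfying (5.1), and also $\sum_iG_i^4\le4M$. We work on this event.

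Let $\hat\theta$ be any minimizer, with $m$ and $\lambda$ as in the theorem. Put $e_i=e_{\hat\theta}(x_i)$, so that $R:=R(\hat\theta)=M^{-1}\sum_ie_i^2$.

For $u>0$, consider the function $f(\cdot;\hat\theta)+uh$. By Carathéodory's theorem, it agrees at all $x_i$ with a network of width $M+1\le m$ and path norm at most $\|\hat\theta\|_{\mathcal P}+u\|h\|_{\mathcal P}$. That network is a competitor for $\hat\theta$.

The right derivative of $T(f(x_i;\hat\theta)+uh(x_i))$ at $u=0$ is $\iota_ih(x_i)$, where $\iota_i\in\{0,1\}$. We may take $\iota_i=1$ whenever $|e_i|<1/2$. Minimality gives

$$
\frac1n\sum_i\iota_i\big(\tau\sqrt{n_i}\,G_i-n_ie_i\big)h(x_i)\le\lambda\|h\|_{\mathcal P}.
$$

Multiply by $\sqrt{nM}/\tau$ and use $\lambda\le(1-\epsilon)\Lambda(k)\le(1-\epsilon)\Lambda(M)$. We obtain

$$
\langle r,\mathbf h\rangle\le(1-\epsilon)\omega(M)\sqrt M\,\|h\|_{\mathcal P},\qquad r_i=\iota_i\Big(\sqrt{q_i}\,G_i-\frac1\tau\sqrt{\frac nM}\,q_ie_i\Big).
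$$

Subtracting this from (5.1) shows that $\|G-r\|\ge c_0\sqrt M$. Consequently,

$$
\frac{c_0^2M}3\le\sum_i(1-\iota_i)G_i^2+\sum_i(1-\sqrt{q_i})^2G_i^2+\frac n{\tau^2M}\sum_iq_i^2e_i^2 .
$$

At most $4MR$ indices have $\iota_i=0$. By Cauchy–Schwarz, the first sum is therefore at most $4M\sqrt R$. For the last sum, use $q^2\le4+4(q-1)^4$ and $e_i^2\le1/4$. It follows that

$$
\frac{c_0^2}3\le4\sqrt R+\frac{4nR}{\tau^2M}+Z,\qquad Z=\frac1M\sum_i\Big[(q_i-1)^2G_i^2+\frac n{\tau^2M}(q_i-1)^4\Big].
$$

The variable $Z$ does not depend on $\lambda$, $m$ or $\hat\theta$. The binomial moment bounds

$$
\mathbb E(q_i-1)^2\le M/n,\qquad\mathbb E(q_i-1)^4\le4(M/n)^2
$$

give $\mathbb EZ\le5\eta/\tau^2$. Choose $\eta$ so small that $Z\le c_0^2/6$ with probability at least $1-\delta/2$. Then

$$
R\ge\min\Big\{\frac{c_0^4}{48^2},\ \frac{c_0^2\tau^2M}{48n}\Big\}\ge c\,\frac kn .\qquad∎
$$

### 5.5 Proof of Theorem 4.3

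Apply Proposition 5.3 with $\epsilon=1/2$ and $M=\lceil\sqrt{n\ln d}/\tau\rceil$, and define $\rho$ as above. Let $H$ be the set of vectors $\mathbf h$ with $\|\mathbf h\|\le1$ that come from networks with $\|h\|_{\mathcal P}\le4/\omega(M)$.

If (5.1) holds and $\|G\|\le2\sqrt M$, then $\mathbf h\in H$. Since $0\in H$, it follows that

$$
\mathbb E\sup_{\mathbf h\in H}\langle G,\mathbf h\rangle\ge c_0\sqrt M/2 .
$$

Let $H_0$ be a maximal $c_0/4$-separated subset of $H$. The same expectation is at most $\sqrt{2\ln|H_0|}+c_0\sqrt M/4$. Hence $\ln|H_0|\ge c_0^2M/32$.

For $\mathbf h\in H_0$, consider the target

$$
f_h=\frac12+bh,\qquad b=\frac{c_0\tau M}{16\sqrt n}.
$$

We have $b\|h\|_{\mathcal P}\le c_0/\sqrt2\le1/2$. So $\gamma(f_h)\le1$ and $0\le f_h\le1$ on $X$.

The Kullback–Leibler divergence between the sample laws of two such targets is at most

$$
\frac{2nb^2}{\tau^2M}=\frac{c_0^2M}{128}\le\frac14\ln|H_0| .
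$$

Their squared distance in $L^2(\rho)$ is at least

$$
\frac{b^2c_0^2}{16M}\gtrsim\frac{\tau^2M}n\ge\tau\sqrt{\frac{\ln d}n}.
$$

By Fano's inequality [19], every test among these targets has average error probability at least $1/2$ for large $n$. Rounding $\hat f$ to the nearest target completes the proof. ∎

## 6 Conclusion

We have determined how far the condition on $\lambda$ in the a priori estimates of [11] can be relaxed. For $d\le\sqrt n$ in our range of dimensions, it can be lowered to $(1+\epsilon)\tau\lambda_n/8$ and no further. Just above this value the regularized model has minimax optimal order. Just below it, the model can fail to learn a constant.

These are worst-case statements. The input distributions in our examples are finitely supported and depend on $n$, and a particular distribution may tolerate a much smaller penalty. We have treated only Gaussian noise, and we have not analyzed the critical window $\lambda\sim\lambda_*$.

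The main open question concerns dimensions below $\exp(C\sqrt{\ln n\ln\ln n})$. Our gates are low-rank approximations of parity-like functions. Cao, Qi and Wang [7] recently proved that the Walsh–Hadamard matrix of order $2^N$ cannot be brought to rank $2^{\sqrt N}$ without changing a constant fraction of its entries. This suggests that going much lower would need a different construction. We do not know whether the distribution-free rate $\sqrt{\ln d/n}$ can be improved as soon as $\ln d\ll\sqrt{\ln n}$.

## Appendix A. Proof of Lemma 5.1

For each average $c$ of $k$ vectors chosen from zero and the signed coordinate vectors, put

$$
V_c=\{v:\ \|v\|_1\le1,\ \|\mathbf X(v-c)\|\le k^{-1/2}\}.
$$

There are at most $(2d+1)^k$ such sets. By Maurey's lemma they cover the unit $\ell_1$ ball.

Let $t=\sqrt{2\ln(2d/k)}$ and $K=\{g:\|\mathbf X^Tg\|_\infty\le t\}$. Each of the $d$ constraints fails with probability at most $e^{-t^2/2}=k/(2d)$. By (G4),

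$$
\mathbb P\{G\in K\}\ge\Big(1-\frac k{2d}\Big)^d\ge e^{-k}.
$$

Let $G'$ be the nearest point of $K$ to $G$, and let $G''=G-G'$. The distance $\|G''\|$ is a 1-Lipschitz function of $G$ that vanishes on $K$. By (G1), $e^{-k}\le\exp(-(\mathbb E\|G''\|)^2/2)$, so $\mathbb E\|G''\|\le\sqrt{2k}$. Since $K$ is symmetric, $\mathbb EG''=0$.

For $v\in V_c$,

$$
\langle G,\mathbf Xv\rangle\le t+k^{-1/2}\|G''\|+\langle G'',\mathbf Xc\rangle .
$$

Taking the supremum and then the expectation gives the bound $t+\sqrt2\le\sqrt{2\ln(d/k)}+3$. ∎

## Appendix B. Proof of Lemma 5.4

This is the interpolation argument of [1, 2], with a sum modulo $L$ in place of parity.

Let $K$ be the least integer with $K^K\ge M$, and identify the indices $a$ with distinct elements of $\{1,\dots,K\}^K$. Let $z=(z_{jl})_{j,l\le K}$ have independent entries, uniform on $\{0,\dots,L-1\}$. Put

$$
S_a=\sum_{j=1}^Kz_{j,a_j},\qquad\chi_a(z)=\mathbf 1\{(S_a\bmod L)<pL\}.
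$$

If $a\ne a'$, then $S_a$ contains a variable that does not occur in $S_{a'}$. So $S_a\bmod L$ is uniform and independent of $S_{a'}$. This proves (1).

Let $r=\lceil L^2\sqrt K\rceil$ and $s_0=\lceil\mathbb ES_a-r/2\rceil$. For large $K$ we have $0\le s_0\le s_0+r\le KL$. Since $\operatorname{Var}S_a\le KL^2/4$, Chebyshev's inequality gives

$$
\mathbb P\{s_0\le S_a\le s_0+r\}\ge1-L^{-2}.
$$

Interpolate the function $\mathbf 1\{(t\bmod L)<pL\}$ at $t=s_0,\dots,s_0+r$ by Newton's formula,

$$
P(t)=\sum_{j=0}^rc_j\binom{t-s_0}j .
$$

The coefficients $c_j$ are finite differences of a sequence of zeros and ones, so they are integers with $|c_j|\le2^j$. Hence $2P(S_a)-1$ is always an odd integer. It equals $2\chi_a(z)-1$ with probability at least $1-L^{-2}$.

Let $\Phi(z)$ list the monomials of degree at most $r$ in the variables $z_{jl}/L$, starting with the constant. There are at most $(K^2+1)^r$ of them. Let $u_a$ be the coefficient vector of $2P(S_a)-1$. This gives (3) and the second part of (2).

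Each linear factor $S_a-s_0-i$ has coefficients of total absolute value at most $2KL$. This quantity is submultiplicative, so

$$
\|u_a\|_1\le1+2(r+1)(4KL)^r .
$$

Let $W$ be the larger of this bound and $(K^2+1)^r$, and pad $\Phi$ with zeros. Then $\ln W=O_L(\sqrt K\ln K)$. Since $K\ln K=O(\ln M)$ and $\ln K=O(\ln\ln M)$, we get $\ln W=O_L(\sqrt{\ln M\ln\ln M})$. ∎

## References

[1] J. Alman and R. Williams. Probabilistic rank and matrix rigidity. *STOC*, 2017.

[2] J. Aspnes, R. Beigel, M. Furst and S. Rudich. The expressive power of voting polynomials. *Combinatorica*, 14, 1994.

[3] P. C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

[4] P. C. Bellec. Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation. *Bernoulli*, 25, 2019.

[5] P. C. Bellec, G. Lecué and A. B. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.*, 46, 2018.

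[6] S. Bubeck, R. Eldan, Y. T. Lee and D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. *NeurIPS*, 2020.

[7] Y. Cao, H. Qi and H. Wang. Separating $\mathsf{PH}^{\mathrm{cc}}$ from $\mathsf{PSPACE}^{\mathrm{cc}}$ via Walsh–Hadamard rigidity. arXiv:2612.21418.

[8] A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.

[9] B. Derrida. A generalization of the random energy model which includes correlations between energies. *J. Physique Lett.*, 46, 1985.

[10] D. L. Donoho and I. M. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields*, 99, 1994.

[11] W. E, C. Ma and L. Wu. A priori estimates of the population risk for two-layer neural networks. *Commun. Math. Sci.*, 17, 2019. arXiv:1810.06397.

[12] J. M. Klusowski and A. R. Barron. Minimax lower bounds for ridge combinations including neural nets. arXiv:1702.02828.

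[13] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[14] W. Li, F. Liu and L. Shi. Shallow ReLU$^s$ networks in $L^p$-type and Sobolev spaces: approximation and path-norm controlled generalization. arXiv:2605.18468.

[15] R. Parhi and R. D. Nowak. Near-minimax optimal estimation with shallow ReLU neural networks. arXiv:2109.08844.

[16] G. Raskutti, M. J. Wainwright and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory*, 57, 2011.

[17] T. Rothvoss. Constructive discrepancy minimization for convex sets. *FOCS*, 2014.

[18] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, 62, 1967.

[19] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[20] Y. Yang and D.-X. Zhou. Nonparametric regression using over-parameterized shallow ReLU neural networks. arXiv:2306.08321.
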